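# A SHORT PROOF OF ARGYROS'S CONVERGENCE THEOREM FOR NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Argyros's semilocal convergence theorem for Newton-like methods with a nondifferentiable term. The assumptions are conditions of Chen–Yamamoto type, centred at one point, an admissible majorizing sequence, and a starting point that this sequence controls. One remainder estimate yields convergence, the error bounds and both uniqueness statements. A separate argument shows that the first uniqueness condition can be omitted when the first step of the majorizing sequence is positive.

**MSC 2020.** 65J15, 47J25, 49M15.

**Keywords.** Banach space, Newton-like method, nondifferentiable operator, majorizing sequence, semilocal convergence, uniqueness.

## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, and let $\overline U(z,s)$ denote the closed ball in $X$ with centre $z$ and radius $s$. Consider the equation

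$$F(x)+G(x)=0, \tag{1}$$

where $F$ and $G$ map an open set containing $\overline U(z,R)$ into $Y$, and only $F$ is required to be Fréchet differentiable on this ball. Given bounded linear operators $A(x)\colon X\to Y$ that approximate $F'(x)$, one seeks a solution by the iteration

$$x_{n+1}=x_n-A(x_n)^{-1}[F(x_n)+G(x_n)]\qquad(n\ge0). \tag{2}$$

Methods of this kind were analysed by Zabrejko and Nguen [11], Chen and Yamamoto [3], and Argyros [1], [2]. The subject of this note is the main result of [2], Theorem 6. For Newton's method itself, short proofs are given in [5], [7], [8].

The standing assumptions are that $A(z)$ has a bounded inverse and that, for all $x,y\in\overline U(z,R)$,

$$\|A(z)^{-1}[A(x)-A(z)]\|\le w_0(\|x-z\|)+a, \tag{3}$$

$$\|A(z)^{-1}[F'(y)-A(x)]\|\le w(\|x-z\|+\|y-x\|)-w_1(\|x-z\|)+b, \tag{4}$$

$$\|A(z)^{-1}[G(y)-G(x)]\|\le w_2\big(\max\{\|x-z\|,\|y-z\|\}\big)\,\|y-x\|. \tag{5}$$

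Here $a,b\ge0$. The functions $w_0,w_1$ on $[0,R]$ and $w,w_2$ on $[0,\infty)$ are nonnegative and nondecreasing, and so is $s\mapsto w(s+h)-w_1(s)$ on $[0,R]$ for each $h\ge0$. Remark 3 matches our hypotheses with those of [2]. It corrects one misprint and states how we read a definition that [2] takes from [1].

The proof in [2] refers to [1] for convergence and the error bounds. For uniqueness it estimates $F$ and $G$ separately and shows that the iterates converge to any competing solution, once for each of two balls. The proof below is simpler in three respects:

(a) $F+G$ is treated as one Lipschitz map, so a single estimate replaces both the integral formula for $F$ and the separate integral bound for $G$;

(b) both uniqueness statements follow from one application of that estimate at the solution, with no iteration;

(c) the only results quoted are the mean value inequality and the Banach lemma.

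The ingredients are classical. Induction against a majorizing sequence goes back to Kantorovich [6], Ortega [8] and Rheinboldt [9]. The subdivision in Lemma 1 is the device of Zabrejko and Nguen [11] for the term $G$, applied here to the whole remainder. Normalizing the operator at the centre and bounding the residual at each step follow Ferreira and Svaiter [5]. Proving uniqueness by linearizing at the solution is customary in local convergence theory; see, for example, [4].

## 2. SEMILOCAL CONVERGENCE OF METHOD (2)

For $0\le s\le R$ and $h\ge0$ put

$$p(s)=1-a-w_0(s),\qquad L(s,h)=w(s+h)-w_1(s)+b+w_2(s+h). \tag{6}$$

Then $p\le1$, and $L$ is nonnegative and nondecreasing in each variable. Given $r_0,\eta\ge0$, define $t_n$ and $h_n=t_{n+1}-t_n$ by

$$t_0=r_0,\qquad h_0=\eta,\qquad p(t_{n+1})\,h_{n+1}=\int_0^{h_n}L(t_n,u)\,\mathrm du. \tag{7}$$

This is the sequence [2, (9)].

Multiplying $F$, $G$ and $A$ on the left by $A(z)^{-1}$ changes neither the solutions, nor the iterates, nor (3)–(5). We therefore take $Y=X$ and $A(z)=I$, and write $H=F+G$. The map $H$ is continuous on $\overline U(z,R)$, by (5) and the differentiability of $F$.

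We use two standard facts. The *mean value inequality* says that a differentiable map whose derivative has norm at most $M$ on a convex set is $M$-Lipschitz there. The *Banach lemma* says that a linear operator $B$ with $\|I-B\|\le q<1$ is invertible and $\|B^{-1}\|\le1/(1-q)$. By the latter and (3),

$$\|A(x)^{-1}\|\le 1/p(s)\qquad\text{if }\ \|x-z\|\le s\le R\ \text{ and }\ p(s)>0. \tag{8}$$

**LEMMA 1.** *Assume* (4) *and* (5). *If $x,y\in\overline U(z,R)$ and $\|x-z\|\le s\le R$, then*

$$\|H(y)-H(x)-A(x)(y-x)\|\le\int_0^{\|y-x\|}L(s,u)\,\mathrm du. \tag{9}$$

*Proof.* On the convex set $\overline U(x,u)\cap\overline U(z,R)$ we have $\|v-z\|\le s+u$ and, by (4), $\|F'(v)-A(x)\|\le w(s+u)-w_1(s)+b$. By the mean value inequality and (5), the map $E(v)=H(v)-A(x)v$ is $L(s,u)$-Lipschitz on this set.

Put $d=\|y-x\|$ and cut the segment from $x$ to $y$ into $N$ equal pieces. The $j$th piece lies in the above set with $u=jd/N$, so

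$$\|E(y)-E(x)\|\le\sum_{j=1}^N L\Big(s,\frac{jd}N\Big)\frac dN .$$

These are Riemann sums of a monotone function, and letting $N\to\infty$ gives (9). □

**THEOREM 2** (Argyros [2]). *Assume* (3)–(5), *together with*

$$t_n\le R,\qquad p(t_n)>0\qquad(n\ge0), \tag{10}$$

$$\|x_0-z\|\le r_0,\qquad \|A(x_0)^{-1}[F(x_0)+G(x_0)]\|\le\eta. \tag{11}$$

*Then $t^*=\lim t_n$ exists. The iterates* (2) *are all defined, lie in $\overline U(z,t^*)$, and tend to a solution $x^*$ of* (1), *with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le t^*-t_n\qquad(n\ge0). \tag{12}$$

*If $t^*\le R_0\le R$ and*

$$\int_0^1L\big(t^*,\theta(t^*+R_0)\big)\,\mathrm d\theta<p(t^*), \tag{13}$$

*then* (1) *has no other solution in $\overline U(z,R_0)$.*

*Proof.* By (7) and (10), the sequence $t_n$ is nondecreasing and has a limit $t^*\le R$. We show by induction that

$$\|x_n-z\|\le t_n,\qquad\|x_{n+1}-x_n\|\le h_n. \tag{14}$$

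By (8), the first inequality ensures that $x_{n+1}$ is defined. The case $n=0$ is (11). If (14) holds for $n$, then $\|x_{n+1}-z\|\le t_{n+1}$. Since $H(x_n)+A(x_n)(x_{n+1}-x_n)=0$, Lemma 1 and (7) give

$$\|H(x_{n+1})\|\le\int_0^{h_n}L(t_n,u)\,\mathrm du=p(t_{n+1})\,h_{n+1}. \tag{15}$$

Now (8) yields $\|x_{n+2}-x_{n+1}\|\le h_{n+1}$, which proves (14) for $n+1$.

Summing, we get $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $x_n$ converges to some $x^*\in\overline U(z,t^*)$, and (12) holds. By (15), $\|H(x_{n+1})\|\le h_{n+1}\to0$, so $H(x^*)=0$.

Finally, assume (13), so that $p(t^*)>0$. Let $y\in\overline U(z,R_0)$ satisfy $H(y)=0$, and put $d=\|y-x^*\|\le t^*+R_0$. By (8) and Lemma 1 at $x=x^*$,

$$p(t^*)\,d\le\|A(x^*)(y-x^*)\|\le\int_0^dL(t^*,u)\,\mathrm du\le d\int_0^1L\big(t^*,\theta(t^*+R_0)\big)\,\mathrm d\theta .$$

By (13), this forces $d=0$. □

**REMARK 3.** Theorem 6 of [2] is recovered as follows.

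(a) Conditions (4) and (5) are [2, (5), (6)]. Condition (10) follows from [2, (10), (46), (47)], which give $t_n<w_0^{-1}(1-a)\le R$. The assumptions [2, (7), (8)] and the vanishing of $w,w_0,w_1,w_2$ at $0$ were not used.

(b) The uniqueness condition [2, (53)] is

$$\int_0^1\big[w(t^*+\theta(t^*+R_0))-w_1(t^*)\big]\,\mathrm d\theta+w_2(2t^*+R_0)+w_0(t^*)+a+b<1,$$

and [2, (52)] is its case $R_0=t^*$. Each implies (13), because $w_2(t^*+\theta(t^*+R_0))\le w_2(2t^*+R_0)$.

(c) In [2] the starting condition is written $x_0\in D(t^*)$, $\eta=r_1-r_0$. The definitions of $D(t^*)$ and $r_1$ are left to [1], whose full text I was unable to consult. I read the condition in the sense of the convergence domains of Chen and Yamamoto: $x_0$ lies within $r_0$ of $z$, and the first step has length at most $r_1-r_0$. This is (11). Its second inequality is unavoidable, being the case $n=0$ of the conclusion [2, (50)]. The formula for $r_1$ is immaterial, since Theorem 2 allows any $\eta\ge0$.

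(d) Condition [2, (4)] is printed with $A(x)-A(x_0)$ and $w_0(\|x-x_0\|)$. It agrees with (3) when $x_0=z$. Otherwise the centre must be corrected to $z$, which gives the bound on $\|A(x_k)^{-1}A(z)\|$ used in the proof in [2].

Indeed, under (11) the printed form does not suffice. Take $X=Y=\mathbb R$, $z=0$, $x_0=r_0=1$, $F(x)=x/2$ and $G=0$. Let $A(0)=1$, $A(1)=5/8$, and $A(x)=1/4$ elsewhere. The printed condition holds, as do (4), (5) and (11), with

$$a=\tfrac38,\quad b=\tfrac12,\quad \eta=\tfrac45,\quad w=w_1=w_2=0,\quad w_0(s)=\tfrac{s}{1000},\quad R=1000.$$

By induction $h_{n+1}\le\frac56h_n$ and $t_n<6$, so (10) holds too. Yet $x_n=(-1)^{n-1}/5$ for $n\ge1$. □

The next result is a supplement and is not needed for Theorem 2. It removes [2, (52)] when $\eta>0$. Obtaining uniqueness from a scalar majorant of $I-H$ is Kantorovich's idea [6]; see [10] for a version with a nondifferentiable term. Here no majorant function is given, and the required bound is extracted from (7) by telescoping.

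**PROPOSITION 4.** *Assume* (3)–(5), (10), (11) *and $\eta>0$. Then $x^*$ is the only solution of* (1) *in $\overline U(z,t^*)$.*

*Proof.* The solutions are the fixed points of $T=I-H$. Let $\kappa(u)$ be the least Lipschitz constant of $T$ on $\overline U(z,u)$, a nondecreasing function of $u$.

Let $s,h\ge0$ and $s+h\le R$. Every $v\in\overline U(z,s+h)$ lies within $h$ of some $x\in\overline U(z,s)$. By (3) and (4),

$$\|I-F'(v)\|\le\|I-A(x)\|+\|A(x)-F'(v)\|\le1-p(s)+w(s+h)-w_1(s)+b.$$

With the mean value inequality and (5), this gives

$$\kappa(s+h)\le1-p(s)+L(s,h). \tag{16}$$

Put $q_k=p(t_k)h_k$, so that $q_k\to0$. Take $s=t_k$ in (16) and integrate over $0\le h\le h_k$. By (7), $\int_{t_k}^{t_{k+1}}\kappa\le h_k-q_k+q_{k+1}$. Summing over $k\ge n$, we obtain

$$\int_{t_n}^{t^*}\kappa(u)\,\mathrm du\le t^*-t_n-q_n. \tag{17}$$

Suppose first that every $h_n$ is positive. Let $y\in\overline U(z,t^*)$ be a solution, and let $n\ge1$. For $0\le\theta\le1$, the point $x_n+\theta(y-x_n)$ lies in $\overline U(z,t_n+\theta(t^*-t_n))$. Subdividing this segment as in Lemma 1 and using (17), we get

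$$\|T(y)-T(x_n)\|\le\|y-x_n\|\int_0^1\kappa\big(t_n+\theta(t^*-t_n)\big)\,\mathrm d\theta\le\|y-x_n\|\Big(1-\frac{q_n}{t^*-t_n}\Big).$$

The left side equals $\|y-x_n+H(x_n)\|$, which is at least $\|y-x_n\|-q_n$ by (15). Since $q_n>0$, it follows that $\|y-x_n\|\le t^*-t_n$. Letting $n\to\infty$ gives $y=x^*$.

Otherwise, since $h_0>0$, there is an $n$ with $h_n>0=h_{n+1}$. Then (7) gives $t^*=t_{n+1}$ and $L(t_n,h)=0$ for $0\le h<h_n$. By (16), $\kappa(u)\le1-p(t_n)<1$ for all $u<t^*$. By continuity, $T$ is $(1-p(t_n))$-Lipschitz on $\overline U(z,t^*)$, so it has at most one fixed point there. □

**EXAMPLE 5.** For Newton's method with a Lipschitz derivative, take $A=F'$, $G=0$, $x_0=z$, $r_0=a=b=0$, $w_2=0$ and $w(s)=w_0(s)=w_1(s)=\ell s$. Suppose that $0<2\ell\eta\le1$. Then (7) is Newton's iteration for $\frac\ell2t^2-t+\eta$, and

$$t^*=\frac{1-\sqrt{1-2\ell\eta}}{\ell}.$$

Assume $t^*\le R$. Condition [2, (52)] becomes $2\ell t^*<1$, that is, $2\ell\eta<3/4$. Proposition 4 gives uniqueness in $\overline U(z,t^*)$ throughout the classical range $0<2\ell\eta\le1$. □
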